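# Recovering the Propensity Score from Biased Positive Unlabeled Data Without a Functional Form

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) learning, the *propensity score* is the probability that a given positive instance receives a label. Gerych et al. (2022) identified it when the classes are separable, and when it is proportional to the class posterior and some region is purely positive. They showed that proportionality cannot simply be weakened to invariance of order. We improve their results in two ways. First, we give a necessary and sufficient condition for a family of labeling mechanisms to be identifiable. It contains both of their scenarios, and shows that a purely positive region can identify at most one free parameter. Second, we overcome this limit. If an informative feature is sometimes missing, and its absence carries no class information, then invariance of order identifies the propensity score under a coverage condition. No functional form is assumed for the score or the posterior. We give an estimator that turns a ranking error $\varepsilon$ into a posterior error of order $\varepsilon\log(1/\varepsilon)$, which is optimal. Over Hölder classes, it attains the known-mechanism minimax rate up to logarithmic factors.

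## Introduction

Many datasets record some positive cases and leave everything else unlabeled. The recorded cases are rarely typical: a patient with clear symptoms is diagnosed more often than one with ambiguous symptoms. This bias can be corrected once the propensity score is known (Bekker, Robberechts, and Davis 2019). The difficulty is that the data reveal only the product of the propensity score and the class posterior.

Gerych et al. (2022) separated these factors in two scenarios. *Local Certainty* permits any propensity score but no class overlap. *Probabilistic Gap* permits overlap, but requires a purely positive region and a propensity score proportional to the posterior. Their paper ends by calling for methods that handle overlap without this rigid form.

Our key idea is that posteriors obey the law of total probability, whereas a distorted posterior usually does not. Incomplete records let us check this law. Consider a patient whose test result is missing. Suppose that, among otherwise identical patients, the test places 30% with the certain positives and 70% with the certain negatives. Then this patient's posterior is 0.3, however labels were assigned. A real test resolves only part of the uncertainty, but the same reasoning can be applied repeatedly. It needs only a *ranking* of the instances, which biased labels can supply.

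Our contributions are as follows.

- We characterize the identifiable families of labeling mechanisms under a range of data assumptions running from Positive Function to Local Certainty (Theorem 1).
- We identify the propensity score, with overlapping classes and no functional form, in a new *Missing Feature Scenario* (Theorem 2). Theorem 1 shows that some additional assumption is unavoidable.
- We give an estimator with a finite-sample guarantee and optimal dependence on the ranking error (Theorem 3 and Proposition 2).
- We determine the minimax exponent for recovering the propensity score when its form is unknown (Theorem 4).

## Related Work

Elkan and Noto (2008) treat a constant propensity score. Bekker, Robberechts, and Davis (2019) let it depend on a subset of the features, and our strata follow that idea. He et al. (2018) and Kato, Teshima, and Honda (2019) use order assumptions for classification, without identifying the labeling mechanism. The closest work is Gerych et al. (2022), described above.

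Other identification results restrict the form of the posterior. They cover products of logistic or psychometric functions (Shajarisales, Spirtes, and Zhang 2020; Furmańczyk et al. 2023; Tomo, Eguchi, and Yoneoka 2026), exponential tilts (Liu et al. 2024), and block additive density ratios (arXiv:2612.47769). Our identification theorems need no such structure. Coudray et al. (2023) bound the classification risk under biased labeling. Reeve and Kabán (2019) give nonparametric rates for unknown noise probabilities that do not depend on the features.

Several of our tools are borrowed. The proof of Theorem 2 adapts the classical maximum principle for averaging operators that preserve affine functions; compare Karlin and Ziegler (1970). Augenblick and Rabin (2021) use the martingale property of posteriors to test whether beliefs are Bayesian. Our iteration resembles temporal-difference prediction (Sutton 1988), and its analysis uses the Bhattacharyya potential from channel polarization (Arıkan 2009). To our knowledge, these ideas have not been used to identify a labeling mechanism.

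## Preliminaries

Let $X$ have law $\mu$ on a standard Borel space $\mathcal X$. The class $y\in\{0,1\}$ is hidden. We observe independent copies of $(X,\ell)$, where the label indicator $\ell\in\{0,1\}$ satisfies $\ell\le y$. Write
$$\eta(x)=p(y=1\mid x),\qquad e(x)=p(\ell=1\mid x,y=1)\in(0,1].$$
The observed law consists of $\mu$ and the label posterior
$$h(x)=p(\ell=1\mid x)=e(x)\eta(x).\tag{1}$$
In particular, $\{\eta>0\}=\{h>0\}$. A model is *identifiable* if any two of its members with the same observed law have the same $\eta$ almost everywhere. By (1), this is equivalent to their having the same $e$ on the positive class.

A *mechanism* is a measurable function $\varphi:\mathcal X\times(0,1]\to(0,1]$ such that $G_\varphi(x,t)=t\varphi(x,t)$ is continuous and strictly increasing in $t$. We set $G_\varphi(x,0)=0$. The mechanism produces the propensity score $e(x)=\varphi(x,\eta(x))$, and its *ceiling* is $c_\varphi(x)=\varphi(x,1)$. An arbitrary propensity score is a mechanism that ignores $t$. The Probabilistic Gap mechanisms are $\varphi(x,t)=kt$.

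Fix a measurable map $z$ from $\mathcal X$ to a standard Borel space. It divides $\mathcal X$ into strata with conditional laws $\mu_z$. Call $\eta$ *anchored* if almost every stratum with $\mu_z(\eta>0)>0$ has $\mu_z(\eta=1)>0$. For constant $z$, and provided positives exist, this is the Positive Function assumption. For $z(x)=x$, it is Local Certainty.

**Theorem 1.** *Fix $\mu$, $z$ and a family $\Phi$ of mechanisms. The model consisting of all anchored posteriors and all mechanisms in $\Phi$ is identifiable if and only if, for every $\varphi,\varphi'\in\Phi$, almost every stratum satisfies at least one of the following:*

*(a) $c_\varphi<c_{\varphi'}$ holds $\mu_z$-a.e., or $c_\varphi>c_{\varphi'}$ holds $\mu_z$-a.e.;*

*(b) $\varphi(x,\cdot)=\varphi'(x,\cdot)$ for $\mu_z$-a.e. $x$;*

*(c) $\mu_z$ is a point mass.*

The proof is in the Appendix. Local Certainty is case (c). Probabilistic Gap is case (a), since different values of $k$ give ordered ceilings. Case (a) also covers nonlinear families that depend on the features, such as $\varphi_\theta(x,t)=1-(1-b(x)t)^\theta$ with known $0<b<1$ and unknown $\theta>0$.

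Gerych et al. proved that Positive Function identifies neither the family of all propensity scores nor the family of all order-preserving ones. In fact, two free parameters are already too many.

**Corollary 1.** *Suppose $\mu$ is not a point mass. Let mechanisms $\varphi_\theta$, no two equal almost everywhere, be indexed by a nonempty open subset of $\mathbb R^2$, with $c_{\varphi_\theta}(x)$ continuous in $\theta$. This family is not identifiable under Positive Function.*

*Proof.* Otherwise (a) holds for every pair. Then $\theta\mapsto\int c_{\varphi_\theta}\,d\mu$ is a continuous injection of an open planar set into $\mathbb R$, which is impossible. □

Thus even $e=k\eta^\gamma$ and $e=a+b\eta$ require another source of information.

## Missing Feature Propensity Identification

Write $X=(W,V)$, where $W$ is always recorded and $V=*$ means that $V$ is missing. An instance is *complete* if $V\ne *$. We use $\mathbb P_c$ and $\mathbb E_c$ for probability and expectation given completeness. The *masked* version of $X$ is $X^\circ=(W,*)$. The Missing Feature Scenario has three assumptions.

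**(A1) Uninformative missingness.** We have $0<p(V=*\mid W)<1$ almost surely, and the event $\{V=*\}$ is independent of $y$ given $W$.

This holds by design if $V$ is withheld from the annotators for a random subset of the instances. The first condition makes the law of $X^\circ$ absolutely continuous with respect to $\mu$. Functions defined $\mu$-a.e. can therefore be evaluated at $X^\circ$. Given the first condition, the second is equivalent to
$$\eta(X^\circ)=\mathbb E_c[\eta(X)\mid W].\tag{2}$$

**(A2) Invariance of order.** On a set of full measure, $\eta(x)>\eta(x')$ implies $h(x)>h(x')$.

This is the order assumption that Gerych et al. found insufficient. Here it applies across complete and incomplete instances. We do not require $h$ to be continuous in $\eta$, or even to be a function of $\eta$.

For the last assumption, let $\sigma^2(W)=\operatorname{Var}_c(\eta(X)\mid W)$. This is positive exactly when $V$ carries class information beyond $W$. Say that a level $t\in(0,1)$ is *split* if there is $\alpha>0$ such that
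$$\mathbb P_c\big(t<\eta(X^\circ)<t+\delta,\ \sigma^2(W)\ge\alpha\big)>0\quad\text{for every }\delta>0.$$

**(A3) Coverage.** Every level in $(0,1)$ is split.

Here is a simple sufficient condition. Suppose that $W$ has connected support in a Euclidean space, and that $\eta(\cdot,*)$ and $\sigma^2$ are continuous there. Suppose also that $\eta(\cdot,*)$ has infimum 0 and supremum 1, and that $\sigma^2>0$ wherever $0<\eta(\cdot,*)<1$. By connectedness, $\{w:\eta(w,*)>t\}$ has a boundary point in the support. Its small neighborhoods show that $t$ is split. No purely positive region is needed.

**Theorem 2.** *Under (A1)–(A3), the propensity score is identifiable. So are the class posterior and the class prior.*

*Proof.* Let $(\eta,e)$ and $(\eta',e')$ satisfy the assumptions and have the same observed law. Let $\Gamma\subset[0,1]^2$ be the support of the law of $(\eta(X),\eta'(X))$.

No two points of $\Gamma$ are *oppositely ordered*, meaning $t_1>t_2$ and $t_1'<t_2'$. Otherwise, small neighborhoods of the two points would supply instances for which (A2) gives both $h(x_1)>h(x_2)$ and $h(x_1)<h(x_2)$.

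Suppose that $D=\max_{(t,t')\in\Gamma}(t'-t)$ is positive. Among the maximizers, choose $(a,a')$ with the largest first coordinate. Clearly $a<1$.

We also have $a>0$. Indeed, (A3) for $\eta'$ gives $\mu(0<\eta'<D)>0$. On this set $h>0$, so $\eta>0$. Hence $\Gamma$ contains a point oppositely ordered to $(0,D)$, and so $(0,D)\notin\Gamma$.

The level $a$ is therefore split for $\eta$. Choose $\alpha>0$ and points $w_i$ with
$$\eta(w_i,*)>a,\qquad \eta(w_i,*)\to a,\qquad \sigma^2(w_i)\ge\alpha.$$
Let $\nu_i$ be the law of $(\eta(X),\eta'(X))$ given $W=w_i$ and completeness. By avoiding a null set, we may assume that $\nu_i$ is carried by $\Gamma$, that (2) holds at $w_i$ for both posteriors, and that $(\eta(w_i,*),\eta'(w_i,*))\in\Gamma$. This last point is not oppositely ordered to $(a,a')$, so $\eta'(w_i,*)\ge a'$.

Since $\Gamma$ is compact, a subsequence of the $\nu_i$ converges weakly to a law $\nu$ on $\Gamma$. By (2),
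$$\int t\,d\nu=a,\qquad \int(t-a)^2\,d\nu\ge\alpha,\qquad \int(t'-t)\,d\nu\ge a'-a=D.$$
The third relation forces $\nu$ to be carried by the maximizers, all of which have $t\le a$. The first then gives $t=a$ almost surely, contradicting the second.

Thus $\eta'\le\eta$ almost everywhere, and equality follows by symmetry. Finally, $e=h/\eta$ on the positive class and $p(y=1)=\int\eta\,d\mu$. □

The proof is unchanged if $h$ in (A2) is replaced by any score determined by the observed law. This allows an additional source of bias.

**Corollary 2.** *Assume (A1) and (A3), and suppose $\operatorname{ess\,sup}(\eta\mid z)=1$ almost surely. The model $e(x)=k(z(x))\,\varphi(\eta(x))$ is identifiable when both functions $k$ and $\varphi$ are unknown, provided $G(t)=t\varphi(t)$ is continuous and strictly increasing.*

*Proof.* Use the score $h/\operatorname{ess\,sup}(h\mid z)=G(\eta)/G(1)$. □

For example, complete and incomplete records may be labeled with different unknown intensities.

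We next show that identification can fail because of a single level.

**Proposition 1.** *Assume (A1), (A2) and $\mu(0<\eta<1)>0$. Suppose there is $t_0\in(0,1)$ such that, for almost every $W$, the law of $\eta(X)$ given $W$ and completeness lies in $[0,t_0]$ or in $[t_0,1]$. Then a different pair satisfying (A1) and (A2) has the same observed law. This can happen when each pair splits all levels but one.*

*Proof.* Let $f$ be linear on $[0,t_0]$ and on $[t_0,1]$, with $f(0)=0$, $f(t_0)=(1+t_0)/2$ and $f(1)=1$. Put $\eta'=f(\eta)$ and $e'=h/\eta'\le e$. Linearity on each side preserves (2), and strict monotonicity preserves (A2). Moreover, $\eta'>\eta$ wherever $0<\eta<1$.

For the last claim, take $W$ uniform on $[0,1]$, and let $V$ be an independent fair sign, hidden by an independent fair coin. Set $\eta(w,*)=w$ and $\eta(w,v)=w+v\operatorname{dist}(w,\{0,t_0,1\})$. This splits every level except $t_0$. Since $f$ is bi-Lipschitz, $\eta'$ splits every level except $f(t_0)$. □

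## Missing Feature Propensity Estimation

For finite samples we need quantitative coverage assumptions. Put $\psi(t)=\sqrt{t(1-t)}$ and fix $c_0,\lambda\in(0,1]$.

**(B1)** $\mathbb P_c(\eta(X^\circ)\in I)\ge c_0|I|$ for every interval $I\subset[0,1]$.

**(B2)** $\mathbb E_c[\psi(\eta(X))\mid W]\le(1-\lambda)\psi(\eta(X^\circ))$ almost surely.

By Bayes' rule, (B2) says that the laws of $V$ in the two classes, given $W$ and completeness, have Bhattacharyya coefficient at most $1-\lambda$. Their total variation distance is
$$\mathrm{TV}(W)=\frac{\mathbb E_c\big[\,|\eta(X)-\eta(X^\circ)|\;\big|\;W\big]}{2\psi(\eta(X^\circ))^2}.\tag{3}$$
The coefficient is at most $\sqrt{1-\mathrm{TV}^2}$. Hence $\mathrm{TV}\ge\rho$ implies (B2) with $\lambda=\rho^2/2$.

### Recovering the Posterior from a Ranking

We start from any score $s:\mathcal X\to[0,1]$, trained on separate data, that satisfies the following on a set $\mathcal X_0$ of full measure.

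**(S1)** $\eta(x)>\eta(x')+\varepsilon$ implies $s(x)>s(x')$.

**(S2)** $|s(x)-\eta(x)|\le M\eta(x)(1-\eta(x))+\varepsilon$.

Thus $s$ ranks nearly correctly and is accurate near the two extremes. It may be badly miscalibrated in between. The proof of Theorem 4 shows that a normalized histogram estimate of $h$ has both properties.

Take $m\ge2$ independent complete instances $X_1,\dots,X_m$. Their labels are not used. Set
$$\varepsilon_m=\varepsilon+\Big(\frac{\log m}{m}\Big)^{1/3},\qquad q=\big\lceil m^{2/3}(\log m)^{1/3}\big\rceil,\qquad H=\Big\lceil\frac2\lambda\log\frac1{\varepsilon_m}\Big\rceil.$$

1. Sort the instances by their masked scores $s(X_i^\circ)$, breaking ties by index. Cut the list into consecutive blocks $B_1,\dots,B_J$ of sizes between $q$ and $2q$.
2. Let $t_j$ be the largest masked score in $B_j$, and put $\mathbf t=(t_1,\dots,t_J)$. Let $j(x)$ be the smallest $j$ with $t_j\ge s(x)$, or $J$ if there is none.
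3. Let $K_{jk}$ be the fraction of $i\in B_j$ with $j(X_i)=k$.
4. Output $\hat\eta(x)=(K^H\mathbf t)_{j(x)}$.

The stochastic matrix $K$ records how revealing $V$ moves an instance through the ranking. Repeated moves carry it toward an extreme, where $s$ is accurate.

**Theorem 3.** *Assume (A1), (B1), (B2), (S1), (S2) and $\varepsilon_m\le1/2$. With probability at least $1-C/m$,*
$$\sup_{x\in\mathcal X_0}|\hat\eta(x)-\eta(x)|\le C\varepsilon_m\log(1/\varepsilon_m),$$
*where $C$ depends only on $c_0$, $\lambda$ and $M$.*

The proof is in the Appendix. The bound involves neither the dimension nor any smoothness, and it needs the order to hold only approximately.

Given an estimate $\hat h\ge0$ of $h$, we set $\hat e=\min(1,\hat h/\hat\eta)$, with $\hat e=1$ where $\hat\eta=0$. Since $\hat\eta\hat e=\min(\hat\eta,\hat h)$ and $\eta e=\min(\eta,h)$,
$$\eta\,|\hat e-e|\le2|\hat\eta-\eta|+|\hat h-h|.\tag{4}$$

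No method can improve the dependence on $\varepsilon$, even with unlimited PU data.

**Proposition 2.** *For each $\varepsilon\in(0,1/2]$, there are two pairs with the same observed law that satisfy (A1), (B1), (B2), (S1) and (S2) for the same score, with $c_0=1/2$, $\lambda=1/288$ and $M=1$. On a set of probability $1/2$, their posteriors and their propensity scores both differ by at least $c\,\varepsilon\log(1/\varepsilon)$, where $c>0$ is universal.*

*Proof.* Use the feature law in the proof of Proposition 1. Put
$$\eta(w,*)=w,\qquad \eta(w,v)=w+\tfrac12vw(1-w),\qquad s=\eta,\qquad h=\eta^2.$$
This pair satisfies the assumptions, with $\mathrm{TV}=1/4$. For the second pair, define
$$f(t)=t+\frac\varepsilon2\log\Big(1+\frac{t(1-t)}\varepsilon\Big).$$
The function $f$ fixes 0 and 1, has slope in $[1/2,3/2]$, and satisfies $0\le f(t)-t\le\psi(t)^2/2$. Let $\eta'(w,v)=f(\eta(w,v))$, and let $\eta'(w,*)$ be its average over $v=\pm1$. Then (2) holds.

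By concavity of $\psi^2$, the bound $0\le\eta'-\eta\le\psi(\eta)^2/2$ holds on masked instances as well as complete ones. Hence $e'=h/\eta'$ is a valid propensity score. Since $\psi^2$ is 1-Lipschitz,
$$\tfrac12\psi(\eta)^2\le\psi(\eta')^2\le\tfrac32\psi(\eta)^2.$$
This gives (S2). Together with (3) and $f'\ge1/2$, it also gives $\mathrm{TV}\ge1/12$, and so (B2). The map $w\mapsto\eta'(w,*)$ increases from 0 to 1 with slope at most $3/2$, which gives (B1).

Next,
$$\frac{\psi(\eta(w,v))^2}{\psi(w)^2}=\Big(1+\frac{v(1-w)}2\Big)\Big(1-\frac{vw}2\Big)\in\Big[\frac12,\frac32\Big].$$
Therefore $|\eta'(w,*)-f(w)|\le(\varepsilon/2)\log2$. So $|\eta'-f(s)|\le\varepsilon/2$ everywhere, which gives (S1).

For $w\in[1/4,3/4]$ we have $\eta\in[5/32,27/32]$. There, both $\eta'-\eta$ and $e-e'=\eta(\eta'-\eta)/\eta'$ are at least $c\,\varepsilon\log(1/\varepsilon)$. □

### Recovering the Propensity Score

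Let $W\in[0,1]^{d_0}$ and $V\in[0,1]^{d-d_0}\cup\{*\}$, where $1\le d_0<d$. The feature space then consists of two cubes. Fix $0<\beta\le1$, $c_0\le1/2$, $\lambda\le1/288$ and $M\ge2$. Let $\mathcal P$ contain the distributions that satisfy (A1), (B1), (B2) and the following conditions.

- On each cube, $\mu$ has density at least $c_0$, and $|\eta(x)-\eta(x')|\le M\|x-x'\|_\infty^\beta$.
- We have $h=G(\eta)$ for an unknown $M$-Lipschitz function $G$, with $G(0)=0$ and $\sqrt{G(t)}-\sqrt{G(u)}\ge c_0(t-u)$ for $t>u$.

For suitable constants, this includes $e=\varphi(\eta)$ for every nondecreasing Lipschitz $\varphi$ with $\varphi(t)\ge kt$ for some $k>0$. Both constant labeling and Probabilistic Gap labeling are of this form. We measure error on the positive class:
$$L(\hat e)=\mathbb E\big[\,|\hat e(X)-e(X)|\;\big|\;y=1\big],$$
where the expectation is over a fresh instance.

**Theorem 4.** *There are $c,C>0$, depending only on the constants defining $\mathcal P$, such that for all large sample sizes $n$,*
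$$c\,n^{-\beta/(2\beta+d)}\le\inf_{\hat e}\sup_{\mathcal P}\mathbb E L(\hat e)\le C\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}\log n.$$
*The procedure above attains the upper bound. The lower bound holds even if it is known that $e=\eta/2$.*

The proof is in the Appendix. Within $\mathcal P$, not knowing the form of the labeling mechanism costs at most logarithmic factors.

## Conclusion

Under Positive Function alone, identifiability is equivalent to a strict ordering of the ceilings, so at most one parameter of the labeling mechanism can be learned. A feature that is sometimes missing removes this limit: under (A1) and (A3), invariance of order determines the whole propensity score. This provides the estimation procedure for overlapping classes, free of the proportionality assumption, that Gerych et al. called for. Our results are theoretical. The logarithmic gap in Theorem 4 remains open, as does the case in which missingness itself carries class information.

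## Appendix

### Proof of Theorem 1

For each $x$, the map $G_\varphi(x,\cdot)$ is a bijection from $[0,1]$ to $[0,c_\varphi(x)]$. Hence every measurable $h$ with $0\le h\le c_\varphi$ arises under $\varphi$ from exactly one posterior. That posterior equals 1 exactly where $h=c_\varphi$.

*Sufficiency.* Let $(\eta,\varphi)$ and $(\eta',\varphi')$ be anchored and give the same $h$. On strata where $h=0$ almost everywhere, both posteriors vanish. On almost every other stratum, both $\{\eta=1\}$ and $\{\eta'=1\}$ have positive measure. We have $c_\varphi=h\le c_{\varphi'}$ on the first set and $c_{\varphi'}=h\le c_\varphi$ on the second, so (a) fails. Under (b), injectivity gives $\eta=\eta'$. Under (c), both posteriors equal 1.

*Necessity.* Suppose that (a), (b) and (c) all fail on a set of strata of positive probability. In both constructions below, we put $h=\eta=\eta'=0$ outside the strata that are used.

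First suppose that $\mu_z(c_\varphi\ne c_{\varphi'})>0$ on a subset of these strata of positive probability. On that subset, put $h=\min(c_\varphi,c_{\varphi'})$, and let $\eta,\eta'$ be the corresponding posteriors. Because (a) fails, both $\{c_\varphi\le c_{\varphi'}\}$ and $\{c_{\varphi'}\le c_\varphi\}$ have positive conditional measure. Both posteriors are therefore anchored. Wherever the ceilings differ, exactly one of the posteriors equals 1.

Otherwise, the ceilings agree $\mu_z$-a.e. on almost all of these strata. Since (b) fails, continuity gives a rational $t\in(0,1)$ for which $D_t=\{x:\varphi(x,t)\ne\varphi'(x,t)\}$ has positive conditional measure. Since (c) fails, a fixed countable generating algebra contains a set $U$ with $0<\mu_z(U)<1$. Replacing $U$ by its complement if necessary, we have $\mu_z(D_t\cap U)>0$.

By countability, one pair $(t,U)$ works on a set of strata of positive probability. On these strata, put $\eta=t$ on $U$ and $\eta=1$ off $U$. Let $h=G_\varphi(\cdot,\eta)$, and let $\eta'$ be the posterior that gives $h$ under $\varphi'$. Then $\eta'=1$ off $U$, so both posteriors are anchored. They differ on $D_t\cap U$. □

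### Proof of Theorem 3

Put $P_i=\eta(X_i^\circ)$, $Q_i=\eta(X_i)$, and
$$r=\frac{4q}{c_0m},\qquad \delta=\sqrt{\frac{\log m}q},\qquad \Delta=2\varepsilon+4r+\delta\le C\varepsilon_m.$$
We may assume $\Delta\le1$, since otherwise the claim is trivial for large $C$. Almost surely, every $X_i$ and $X_i^\circ$ lies in $\mathcal X_0$.

*Step 1: sampling.* Partition $[0,1]$ into intervals with lengths between $r$ and $2r$. By (B1), the interior of each contains at least $4q$ of the $P_i$ in expectation. By the Chernoff bound, all the interiors contain more than $2q$, except with probability at most $me^{-q/2}$. On this event, every subinterval of $[0,1]$ longer than $4r$ contains more than $2q$ of the $P_i$.

Given $W_1,\dots,W_m$, the blocks are fixed and the $Q_i$ are independent. Hoeffding's inequality, (2) and (B2) show that, except with probability at most $3/m$, every block satisfies
$$\Big|\operatorname*{avg}_{i\in B_j}(Q_i-P_i)\Big|\le\delta,\qquad \operatorname*{avg}_{i\in B_j}\psi(Q_i)\le(1-\lambda)\operatorname*{avg}_{i\in B_j}\psi(P_i)+\delta.\tag{5}$$
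We work on these two events from now on.

*Step 2: posterior levels of the blocks.* Define $T(u)=\sup\{\eta(x):x\in\mathcal X_0,\ s(x)\le u\}$, with $\sup\emptyset=0$. This function is nondecreasing, and (S1) gives
$$\eta\le T(s)\le\eta+\varepsilon\quad\text{on }\mathcal X_0.$$
Put $p_j=T(t_j)$, with $t_0=-\infty$ and $p_0=0$.

If $p_{j-1}<P_i<p_j-\varepsilon$, then $t_{j-1}<s(X_i^\circ)<t_j$, so $i\in B_j$. Since $|B_j|\le2q$, Step 1 gives $p_j-p_{j-1}\le\varepsilon+4r$. No $P_i$ exceeds $p_J$, so also $1-p_J\le4r$. The function $T$ maps $[t_{j-1},t_j]$ into $[p_{j-1},p_j]$, and maps scores above $t_J$ into $[p_J,1]$. Therefore
$$|p_{j(x)}-\eta(x)|\le\Delta\quad(x\in\mathcal X_0),\qquad |p_j-P_i|\le\Delta\quad(i\in B_j).\tag{6}$$

Let $\mathbf p=(p_1,\dots,p_J)$, and note that $|\psi(t)-\psi(u)|\le\sqrt{|t-u|}$. Combining (5) and (6) gives
$$|(K\mathbf p)_j-p_j|\le3\Delta,\qquad (K\psi(\mathbf p))_j\le(1-\lambda)\psi(p_j)+3\sqrt\Delta.\tag{7}$$
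Each $t_j$ is the masked score of a member of $B_j$, and $\psi^2$ is 1-Lipschitz. So (S2) and (6) give
$$|t_j-p_j|\le M\psi(p_j)^2+(M+2)\Delta.\tag{8}$$

*Step 3: movement toward the extremes.* Fix the sample. Let $(\xi_u)$ be the Markov chain with transition matrix $K$ started at $j$, and put $Z_u=p_{\xi_u}$. Let $\theta=6\sqrt\Delta/\lambda$, and let $\tau$ be the first time that $\psi(Z_u)\le\theta$.

At every state $k$ with $\psi(p_k)>\theta$, (7) gives $(K\psi(\mathbf p))_k\le(1-\lambda/2)\psi(p_k)$. Hence
$$\mathbb E[\psi(Z_H)^2;\tau>H]\le\mathbb E[\psi(Z_H);\tau>H]\le(1-\lambda/2)^H\le\varepsilon_m.$$
The function $\psi^2$ is concave and 1-Lipschitz. By Jensen's inequality and (7), its conditional expectation increases by at most $3\Delta$ per step. The Markov property at $\tau$ therefore gives
$$\mathbb E[\psi(Z_H)^2;\tau\le H]\le\theta^2+3H\Delta.$$

*Step 4: conclusion.* By (7), $|\mathbb EZ_H-p_j|\le3H\Delta$. Since $(K^H\mathbf t)_j=\mathbb E\,t_{\xi_H}$, inequality (8) and Step 3 yield
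$$|(K^H\mathbf t)_j-p_j|\le3H\Delta+(M+2)\Delta+M\big(\varepsilon_m+36\Delta/\lambda^2+3H\Delta\big).$$
The right side is at most $C\varepsilon_m\log(1/\varepsilon_m)$. Taking $j=j(x)$ and using (6) finishes the proof. □

### Proof of Theorem 4

*Upper bound.* Divide both cubes into cells of side $b\asymp(\log n/n)^{1/(2\beta+d)}$. Using the first half of the sample, let $\hat h$ be the fraction of labeled instances in each cell, or 0 if the cell is empty. Let $\bar h$ be the average of $h$ over the sample points in the cell.

By the Chernoff bound, and Bernstein's inequality given the features, the following holds with probability at least $1-C/n$. Every cell contains at least $cnb^d$ points and satisfies $|\hat h-\bar h|\le C(b^\beta\sqrt{\bar h}+b^{2\beta})$. Treating the cases $\bar h\ge b^{2\beta}$ and $\bar h<b^{2\beta}$ separately gives
$$\big|\sqrt{\hat h}-\sqrt{\bar h}\big|\le Cb^\beta.$$

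Since $G$ is continuous and increasing, $\bar h=G(\bar\eta)$ for some $\bar\eta$ within $Mb^\beta$ of every value of $\eta$ on the cell. The Lipschitz bound on $G$ gives $\|\hat h-h\|_\infty\le Cb^\beta$. The lower bound on the increments of $\sqrt G$ shows that $\hat h(x)\le\hat h(x')$ implies $\eta(x)\le\eta(x')+Cb^\beta$. Thus $s=\hat h/\max\hat h$ satisfies (S1) with $\varepsilon=Cb^\beta$.

By (B1), $\sup\eta=1$, so $|\max\hat h-G(1)|\le Cb^\beta$. Since $G(1)\ge c_0^2$, we obtain $|s-G(\eta)/G(1)|\le Cb^\beta$. The function $G(t)/G(1)-t$ is Lipschitz and vanishes at 0 and 1, so its absolute value is at most $Ct(1-t)$. This proves (S2), with a larger constant in place of $M$.

Except with probability $e^{-cn}$, the second half of the sample contains $m\ge cn$ complete instances. Given their number, they are independent draws from $\mathbb P_c$. Since $\beta/(2\beta+d)\le1/4$, we have $\varepsilon_m\asymp b^\beta$. Theorem 3 and (4) now give $\eta|\hat e-e|\le Cb^\beta\log n$ almost everywhere.

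Finally, $L(\hat e)=\int\eta|\hat e-e|\,d\mu\,/\,p(y=1)$, and (2) and (B1) give $p(y=1)\ge c_0^2/2$. The exceptional events contribute at most $C/n$ to the risk, since $L\le1$.

*Lower bound.* Let $X$ be uniform on each cube, with probability $1/2$ for each, and let $e=\eta/2$. Fix a nonzero Lipschitz function $g$ on $[0,1]^d$ that vanishes on the boundary and is odd about $1/2$ in the coordinate $v_1$.

Take $b\asymp n^{-1/(2\beta+d)}$ with $1/(4b)$ an integer. Let $g_1,\dots,g_N$ be copies of $g$, rescaled to the cells of side $b$ in $\{1/4\le w_1\le3/4\}$, so that $N=b^{-d}/2$. For $\omega\in\{0,1\}^N$, set $\eta_\omega(w,*)=w_1$ and
$$\eta_\omega(w,v)=w_1+\big(v_1-\tfrac12\big)w_1(1-w_1)+ab^\beta\sum_{k=1}^N\omega_kg_k(w,v).$$

Each $g_k$ integrates to zero in $v_1$, so (A1) holds. Condition (B1) holds because $W_1$ is uniform. For a small constant $a>0$, the Hölder constant is at most 2, and $\eta_\omega\in[1/8,7/8]$ on the perturbed cells. By (3), $\mathrm{TV}\ge1/8-Cab^\beta\ge1/12$, which gives (B2). All these distributions therefore belong to $\mathcal P$.

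Changing one coordinate of $\omega$ changes $e$ on one cell, by at least $cab^{\beta+d}$ in $L^1$. The Kullback–Leibler divergence between the two sample laws is at most $Ca^2nb^{2\beta+d}$, which is below $1/2$ for small $a$. Their total variation distance is then at most $1/2$. On the perturbed cells, $L$ dominates a constant multiple of the $L^1$ error. Assouad's lemma (Tsybakov 2009, Chapter 2), which sums the two-point testing bound over the cells, gives a minimax risk of at least
$$cNb^{\beta+d}\asymp n^{-\beta/(2\beta+d)}.\qquad\square$$
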